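# A short proof of the guarantees for consequentialist conditional cooperation

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that cannot see what its partner does can still see how much it earns. Peysakhovich and Lerer showed that in ergodic social dilemmas this is enough: an agent that cooperates exactly when its average reward exceeds a threshold earns the cooperative rate with a cooperator and makes exploitation unprofitable. We give a shorter proof. Both guarantees follow from comparing the real game with copies in which the agent stops switching at a fixed time. The original argument takes almost sure convergence of the switching agent's average reward as given. Ours derives it from the stated assumption on expected rewards.

## 1 Introduction

Reciprocity is hard when actions are hidden. Tit-for-tat answers a partner's last move, and in a partially observed Markov game that move may never be revealed. Consequentialist conditional cooperation (CCC), introduced by Peysakhovich & Lerer (2018), responds to rewards instead. The agent follows a cooperative policy while its average reward is above a threshold, and a selfish policy the rest of the time.

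Their main theorem says that CCC loses nothing in the long run against a cooperator, and that a partner who holds it below the threshold earns at most the rate of mutual defection. Most of their proof concerns the first claim. It starts from the premise that the CCC agent's average reward converges almost surely to at least the cooperative rate. One estimate then shows that the agent builds up a cushion, a second shows that a large cushion is rarely exhausted, and a last step matches the constants and adds the error probabilities.

Our contribution is to replace this construction with one observation: an agent that eventually settles on a policy earns that policy's rate, even if the time at which it settles is random. Given the premise above, each guarantee follows from this observation in two lines.

We also do without the premise. It is not immediate from the assumptions, because ergodicity is assumed for memoryless policies, CCC has memory, and the assumption on switching bounds only an expectation. We show that the expected positive excess of the average reward over the threshold converges to a constant times the probability of settling on cooperation. The assumption on switching then says that this probability is one. The full proof, in Section 4.1, uses only the Markov property and bounded convergence, and has no constants to choose.

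### 1.1 Related Work

The closest work is the original proof, which is the only one we know. Two of its ideas reappear here. Its Part 2 uses the fact that mutual cooperation produces only a limited shortfall relative to the threshold. Our argument for the second guarantee is essentially theirs, with the random starting time of the punishment accounted for. Coupling through shared randomness and taking a countable union over fixed times are standard devices, and our variable $Z_n$ is the maximal loss familiar from ruin theory.

Strategies driven by average payoffs go back at least to Smale (1980). Behrstock et al. (2015) analyze them using approachability and stochastic approximation. Radner (1981) and Rubinstein & Yaari (1983) enforce agreements by monitoring average outcomes, and Capitaine et al. (2026) do so with sequential tests. These papers concern repeated games with no evolving hidden state. Ueda (2026) studies switching on the sign of a cumulative payoff in stochastic games with deterministic transitions. Our proof uses none of these results.

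## 2 Consequentialist Conditionally Cooperative Strategies

The setting is that of Peysakhovich & Lerer (2018).

**Definition 1.** In a two-player, finite **partially observed Markov game**, each period $t=1,2,\dots$ begins in a state from a finite set $S$. Each agent acts on a private observation. The state and the two actions determine the law of the next state and of the rewards $r^1_t,r^2_t$, which are uniformly bounded. A **policy** maps an agent's current observation to a distribution over actions.

As in the original paper, the state is Markov under any pair of policies, so it includes whatever is needed to generate the current observations. Write $R^i_t=r^i_1+\dots+r^i_t$.

**Assumption 1 (Reward Ergodicity).** For each pair of policies there are constants $\rho^i_{\pi_1\pi_2}$ such that, from every starting state, $R^i_t/t\to\rho^i_{\pi_1\pi_2}$ almost surely for $i=1,2$.

Fix a cooperative pair $(\pi^C_1,\pi^C_2)$ and a defecting pair $(\pi^D_1,\pi^D_2)$. In subscripts we abbreviate these policies to $C$ and $D$, listing agent 1 first.

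**Assumption 2 (Defection).**

- (a) The defecting pair is a Nash equilibrium: $\rho^1_{\pi_1D}\le\rho^1_{DD}$ and $\rho^2_{D\pi_2}\le\rho^2_{DD}$ for all policies $\pi_1,\pi_2$.
- (b) Both agents prefer mutual cooperation: $\rho^i_{DD}<\rho^i_{CC}$.
- (c) Switching does not hurt against a cooperator: if agent 1 chooses between $\pi^C_1$ and $\pi^D_1$ period by period while agent 2 follows $\pi^C_2$, then $\limsup_t E[R^1_t/t]\ge\rho^1_{CC}$.

Condition (c) is the original condition $V_1(\pi_1^{C+D},\pi_2^C)\ge V_1(\pi_1^C,\pi_2^C)$ on expected average rewards, without the requirement that the limit exist. Like the original proof, we apply it to CCC itself. The remaining original hypotheses (joint optimality of $\pi^C$, the social dilemma condition and exchangeability) are not needed.

For $0<\alpha<1$ set
$$T=(1-\alpha)\rho^1_{CC}+\alpha\rho^1_{CD},\qquad \mu=\rho^1_{CC}-T.$$
By (a) and (b), $\rho^1_{CD}\le\rho^1_{DD}<\rho^1_{CC}$, so $\mu>0$.

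**Definition 2.** Agent 1's **surplus** is $B_t=R^1_t-tT$. The **CCC** strategy uses $\pi^C_1$ in period $t+1$ if $B_t>0$, that is, if $R^1_t/t>T$, and uses $\pi^D_1$ if $B_t\le0$. Either policy may be used in period 1.

**Theorem 1 (Peysakhovich & Lerer).** *Let agent 1 follow CCC under Assumptions 1 and 2. From any starting state, the following hold almost surely.*

1. ***Cooperation Wins:*** *Against $\pi^C_2$, we have $R^i_t/t\to\rho^i_{CC}$ for $i=1,2$.*
2. ***Defecting Doesn't Pay:*** *Against any policy $\pi_2$, if $\limsup_t R^1_t/t<T$, then $\lim_t R^2_t/t$ exists and is at most $\rho^2_{DD}<\rho^2_{CC}$.*

The second guarantee is stated path by path. It includes the case treated in the original proof, where agent 1's average converges to a rate below $T$ with probability one.

## 3 Conclusion, Limitations and Future Work

Both guarantees hold because CCC eventually stops switching. The proof also shows exactly what condition (c) contributes. Even without it, against a cooperator,
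$$P(\text{CCC eventually always cooperates})=\frac1\mu\lim_{t\to\infty}E\big[(R^1_t/t-T)^+\big],$$
where $x^+=\max(x,0)$. So if switching costs at most $\eta\ge 0$ in expected rate, cooperation becomes permanent with probability at least $1-\eta/\mu$.

Like the original theorem, these statements are asymptotic. Bounding the time of the last defection would require quantitative versions of the assumptions.

## 4 Technical Appendix

### 4.1 Proof of Main Theorem

Fix agent 2's policy $\pi_2$. For $X\in\{C,D\}$ and an integer $n\ge1$, the **$X$-fork at $n$** is a copy of the game, run with the same random draws, in which agent 1 follows CCC through period $n$ and $\pi^X_1$ ever after. It matches the real game until CCC first uses the other policy after period $n$.

Given the first $n$ periods, the rest of this fork is a game between $\pi^X_1$ and $\pi_2$ started from the current state. By Assumption 1, its average rewards converge almost surely to $\rho^i_{X\pi_2}$. There are countably many forks, so almost surely this holds for all of them at once. A real game in which agent 1 stops switching equals one of its forks. Hence, almost surely,
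$$\text{if agent 1 eventually uses only }\pi^X_1,\text{ then } R^i_t/t\to\rho^i_{X\pi_2}\text{ for } i=1,2.\tag{$*$}$$

**Cooperation Wins:**

Let $\pi_2=\pi^C_2$, and let $A$ be the event that agent 1 eventually uses only $\pi^C_1$. By $(*)$ it suffices to show that $P(A)=1$. (Under the premise of the original proof we would be done, since an average that converges to a rate above $T$ eventually stays above $T$.)

Let $Z_n\ge0$ be the largest amount by which the surplus in the $C$-fork at $n$ falls below $B_n$ from time $n$ on. That surplus grows at rate $\mu>0$, so $Z_n$ is almost surely finite. Given the first $n$ periods, the law of $Z_n$ depends only on the current state, and not on $n$. There are finitely many states, so $Z_n/n\to0$ in probability.

On $A$, we have $B_n/n\to\mu$ by $(*)$. Off $A$, for every $n$ the real surplus is nonpositive at some time $m\ge n$. The fork at $n$ matches the real game through the first such time, so $B_n^+\le Z_n$. Together these give
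$$B_n^+/n\to\mu\mathbf 1_A\quad\text{in probability.}$$
Rewards are bounded, so Assumption 2(c) and bounded convergence yield
$$\mu\le\limsup_n E[B_n/n]\le\lim_n E[B_n^+/n]=\mu P(A).$$
Therefore $P(A)=1$.

**Defecting Doesn't Pay:**

If $\limsup_t R^1_t/t<T$, then agent 1 eventually uses only $\pi^D_1$. By $(*)$ and Assumption 2(a,b), $R^2_t/t\to\rho^2_{D\pi_2}\le\rho^2_{DD}<\rho^2_{CC}$. ∎

### 4.2 A Note on Partners with Memory

Policies are memoryless, both here and in the original paper, so Theorem 1 does not need this note. The second guarantee extends to partners with memory if the equilibrium condition covers them. Suppose that against $\pi^D_1$, from every starting state, every history-dependent strategy of agent 2 satisfies $\liminf_t E[R^2_t/t]\le\rho^2_{DD}$.

Fix any such strategy. In the $D$-fork at $n$, let $Y=\liminf_t R^2_t/t$, and let $\mathcal F_m$ be the full history of the first $m$ periods, including the state they lead to. For $m\ge n$, the continuation given $\mathcal F_m$ is a game between $\pi^D_1$ and some strategy of agent 2. Fatou's lemma therefore gives $E[Y\mid\mathcal F_m]\le\rho^2_{DD}$.

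Lévy's upward theorem (Williams, 1991, §14.2) states that $E[Y\mid\mathcal F_m]\to Y$ almost surely whenever $Y$ is integrable and measurable with respect to $\sigma(\bigcup_m\mathcal F_m)$. So almost surely $Y\le\rho^2_{DD}$ in every $D$-fork.

If $\limsup_t R^1_t/t<T$, the real game equals one of these forks. Hence $\liminf_t R^2_t/t\le\rho^2_{DD}$, and agent 2's long-run rate, whenever it exists, is at most $\rho^2_{DD}$.
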